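\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\go}{\boldsymbol{\gamma}_{0}}
\newcommand{\gp}{\boldsymbol{\gamma}'}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bep}{\boldsymbol{\varepsilon}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ab}{\bar{\mathbf{a}}}
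\newcommand{\ps}{p_{n}^{\star}}
\newcommand{\pg}{p_{g}^{\star}}
\newcommand{\qa}{q_{\mathcal A}^{\star}}
\newcommand{\mM}{\mathcal{M}^{\star}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Sharp Sparsity Threshold for Group-informed Bayesian Variable Selection without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $g$-prior variable selection in a normal linear model with $n$ observations, polynomially many grouped covariates and about $n^{b}$ true covariates, $0<b<1/2$. Agarwal, Dutta and Mukhopadhyay prove consistency from an identifiability condition, but assume restricted eigenvalues to bound the mixing time of their group-informed sampler, GiVSA. We determine how far that assumption can be removed. The threshold is $b=1/4$. Let the models have size at most about $n^{s}$, $b<s<1$, and let the logarithmic penalty per covariate be $n^{\ell+o(1)}$. If $\max\{1/2,1-s\}<\ell<1-2b$, then GiVSA converges in polynomial time from every sparse initial model. This holds for every standardized design in general position that has bounded coefficients, meets their bound on the signal and is identifiable among models of size $\sqrt n$. For admissible penalties strictly outside this window, and $p\ge n^{3/2}$, we construct such designs on which the posterior is consistent but GiVSA needs $\exp(n^{c})$ steps. The lower bound holds from the best one-covariate model, for all group probabilities that are at least $p^{-2}$. In the main example the chain itself assembles a model that contains the true one and overfits the noise. One additional block move raises the attainable range from $b<1/4$ to $b<1/2$, given identifiability among models of size $n^{\xi}$ for some $\xi>2b$.
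\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a normal linear regression with $n$ observations and $p\ge n$ covariates, of which only a small set $\go$ affects the response. A Bayesian selection procedure has two tasks. Its posterior should concentrate on $\go$, and its sampler should get there in reasonable time.

The first task asks little of the design. It is enough that every small model which omits a true covariate fits the mean poorly. Conditions of this kind are familiar for best subset selection \citep{SPZZ}. \citet{ADM} use one to prove consistency of a $g$-prior when $|\go|$ grows like $n^{b}$, $b<1/3$. The inactive covariates may be almost collinear, as they often are in grouped data.

Guarantees for the second task ask for more. \citet{YWJ} prove rapid mixing of a Metropolis--Hastings chain under a restricted eigenvalue condition on all the models in its state space. They also show by example that consistency need not imply rapid mixing. \citet{ZYVRR} obtain dimension-free bounds for an informed chain under the same assumptions. \citet{Atchade} and \citet{CZ} treat warm starts, the latter under a unimodality condition on the posterior. \citet{KSTZ} sample spike and slab posteriors after a sparse recovery step, for well-conditioned designs.

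For grouped covariates, \citet{ADM} propose the group informed variable selection algorithm (GiVSA), which draws new covariates through a probability vector on the groups. Their mixing theorem again assumes restricted eigenvalues, and they regard stronger assumptions for mixing than for consistency as natural. The theorem also has an unusual feature. If $\ps$ is the largest model size, then the logarithmic penalty $L$ for one more covariate must be at least of order $\ps\log p$ and of order $n/\ps$. The customary penalty is of order $\log p$.

In this article we show that penalties of this size can replace the eigenvalue condition, and we find the exponents for which they do. Write $\ps\asymp n^{s}$ and $L=n^{\ell+o(1)}$. Suppose that the design is standardized and in general position, that the coefficients are bounded, and that the consistency assumptions hold for models of size $\sqrt n$. Then GiVSA converges in polynomial time from every sparse initial model if
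\begin{equation}\label{eq:window}
\max\{1/2,\;1-s\}<\ell<1-2b
\end{equation}
(Section \ref{sec:fast}). We know of no earlier polynomial bound for a local sampler of the $g$-prior posterior that permits arbitrary near collinearity among the inactive covariates.

Our main result is that none of the three edges of (\ref{eq:window}) can be moved (Section \ref{sec:slow}). Beyond each edge, and within the range of priors given in Section \ref{sec:setup}, there is a design on which the posterior is consistent and the chain needs $\exp(n^{c})$ steps. The chain starts at the best one-covariate model, and its group probabilities may even be chosen with knowledge of $\go$. As the window is empty for $b>1/4$, the sample size at which GiVSA works on all these designs is $|\go|^{4+o(1)}$.

The edge $\ell=1/2$ comes from a mechanism that we believe is new. While it is still looking for the true covariates, the chain chooses among equally useful false ones according to the signs of the noise. The chosen columns are nearly dependent, and together they fit one direction of the noise very well. After the true covariates have entered, no single deletion or swap is worth the loss of that direction. The obstruction is specific to local moves. With a block deletion move, $|\go|^{2+o(1)}$ observations suffice under a corresponding identifiability condition (Section \ref{sec:trim}).

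Section \ref{sec:discuss} discusses the scope of the results. The theorems are proved in the Appendix (Section \ref{sec:app}) and the lemmas in the Supplement (Section \ref{sec:supp}).

\subsection{Notations}
\begin{enumerate}
\item $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means that also $b_n\lesssim a_n$. The positive constants $c,C$ may change from line to line. All statements are for sufficiently large $n$.
\item A model is a set $\g\subseteq\{1,\ldots,p\}$. The matrix $\bX_{\g}$ consists of its columns $\vx_{(j)}$, and $\bP_{\g}$ projects onto their span. For a subspace $V$, $\bP_V$ projects onto $V$.
\item $d_0=|\go|$. A \emph{supermodel} is a model that contains $\go$.
\end{enumerate}

\section{The Linear Model, the Prior and the Sampler}\label{sec:model}

Let $\vy=\bmu+\bep$, where $\bmu=\bX_{\go}\bbe_{\go}$, the design $\bX$ is non-random, and $\bep\sim N_n(\mathbf 0,\sigma^2\bI)$ with $\sigma>0$ fixed.

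\paragraph{Prior Setup.} We use the prior of \citet{ADM} on $\mM=\{\g:1\le|\g|\le\ps\}$. A model has prior weight proportional to $k_n^{-|\g|}\binom{p}{|\g|}^{-1}$. Its coefficients are $N(\mathbf 0,g_n\sigma^2(\bX_{\g}'\bX_{\g})^{-1})$, and $\sigma^2$ has density proportional to $1/\sigma^2$. The posterior is
\begin{equation}\label{eq:post}
\pi(\g)\propto e^{-L|\g|}\binom{p}{|\g|}^{-1}R_{\g}^{-n/2},\qquad
R_{\g}=g_n^{-1}\|\vy\|^2+\|(\bI-\bP_{\g})\vy\|^2 ,
\end{equation}
where $L=\log(k_n\sqrt{1+g_n})$ is the \emph{penalty}.

\paragraph{GiVSA.} The covariates are partitioned into $K$ groups of size at most $\pg$, with probabilities $q_1,\ldots,q_K$. A group is \emph{active} if it meets $\go$, and $\qa$ is the least probability of an active group. Each step picks one of the following moves, uniformly among those allowed by the limits on the model size.
\begin{itemize}
\item \emph{Addition.} Draw a group from $q$, and add a uniformly chosen member that is outside the model. Stay if there is none.
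\item \emph{Removal.} Delete a uniformly chosen member of the model.
\item \emph{Swap.} Make a removal and then an addition.
\end{itemize}
If $J$ is this proposal kernel, the Metropolis--Hastings rule gives
\begin{equation}\label{eq:MH}
P(\g,\gp)=\min\{J(\g,\gp),\,J(\gp,\g)\pi(\gp)/\pi(\g)\},\qquad \gp\ne\g .
\end{equation}
The case $K=1$ is the traditional \emph{ungrouped chain}.

\paragraph{Mixing Time.} For an initial model $\g$, let $\tau_\upsilon(\g)$ be the least $T$ such that $P^{T'}(\g,\cdot)$ is within total variation distance $\upsilon$ of $\pi$ for all $T'\ge T$.

\section{Rapid Mixing under the Consistency Assumptions}\label{sec:fast}

\subsection{Setup and Assumptions}\label{sec:setup}

Throughout, $n\le p\lesssim n^{t}$ for some $t$, and $d_0\asymp n^{b}$ with $0<b<1/2$. We consider only \emph{admissible priors}, namely those with
\begin{equation}\label{eq:tuning}
\ps\asymp n^{s}\ \ (b<s<1),\qquad d_0=o(g_n),\qquad 10\log p\le L=o(n/d_0),\qquad \frac{\log L}{\log n}\to\ell .
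\end{equation}
Apart from the constant $10$, the bounds on $g_n$ and $L$ are those of \citet[Theorem 1]{ADM}. A vector $q$ is \emph{admissible} if $\min_k q_k\ge p^{-2}$. It may depend on the data and on $\go$ in any way. The mixture of screening probabilities and uniform probabilities used in their computations is admissible.

Let $\Delta_{\g}=n^{-1}\|(\bI-\bP_{\g})\bmu\|^2$. For constants $M,M_0,\delta>0$ and $\xi\in(b,1)$, the assumptions on the design are as follows.
\begin{enumerate}[({A}1)]
\item $\|\vx_{(j)}\|^2=n$ for all $j$, any $\ps$ columns are linearly independent, and $|\beta_j|\le M$ for $j\in\go$.
\item $\|\bmu\|^2\le M_0\,n d_0$.
\item $\Delta_{\g}\ge\delta$ for every non-supermodel with $|\g|\le n^{\xi}$.
\end{enumerate}
Assumptions (A2) and (A3) are the fixed design consistency assumptions of \citet{ADM}, who take $3/4-b<\xi<1-b$. The independence in (A1) only makes the $g$-prior nonsingular. It places no lower bound on any eigenvalue.

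\subsection{Main Result on Rapid Mixing}

Put $N=\lceil 8n\log n/L\rceil=n^{1-\ell+o(1)}$.

\begin{theorem}\label{thm:fast}
Assume (A1)--(A3) and (\ref{eq:tuning}), and let $\max\{1/2,1-s,1-\xi\}<\ell<1-2b$. Fix $\upsilon>0$. With probability tending to one, for every admissible $q$ and every initial model with $|\g|\le n/L$, GiVSA satisfies
\begin{equation}\label{eq:bound}
\tau_\upsilon(\g)\lesssim N\max\{N,\;\pg/\qa\}.
\end{equation}
\end{theorem}
The proof is in Section \ref{sec:pf1}.

\begin{remark}
For $b<1/4$ the values of $\xi$ used by \citet{ADM} exceed $1/2$, so the condition on $\ell$ is (\ref{eq:window}). Their mixing bound is at least of order $\ps\max\{\ps,\pg/\qa\}\,n\log n$. The bound (\ref{eq:bound}) is smaller by a factor of order at least $\ps L\ge n$. Theirs is stated for all initial models, and ours for sparse ones.
\end{remark}

\section{Limits of Group Information in Local Search}\label{sec:slow}

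\subsection{Main Result on Slow Mixing}

\begin{theorem}\label{thm:slow}
Let $p\ge nd_0$, assume (\ref{eq:tuning}), and suppose that one of the following holds:
\[
\text{\rm(I)}\ \ \ell>1-2b;\qquad\quad \text{\rm(II)}\ \ \ell<1-s;\qquad\quad \text{\rm(III)}\ \ 0<\ell<\min\{s,1/2\}.
\]
Then there are constants $c,C>0$, $t^\star<1$, and a sequence of designs, coefficients and partitions with the following properties.
\begin{enumerate}[(a)]
\item Assumptions (A1)--(A3) hold, the last for models of every size. The true covariates are orthogonal to each other and to all inactive groups, and have equal coefficients. Further, $\pg\lesssim n^{t^\star}$, and $\lambda_{\min}(n^{-1}\bX_{\g}'\bX_{\g})\ge n^{-C}$ for all $\g\in\mM$.
\item With probability tending to one, $\pi(\go)=1-o(1)$ and the following holds for all admissible $q$. Started at the one-covariate model $\g_1$ of highest posterior probability, GiVSA avoids $\go$ for $\exp(n^c)$ steps with probability at least $1/2-o(1)$. In particular, $\tau_\upsilon(\g_1)\ge\exp(n^c)$ for each fixed $\upsilon<1/2$.
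\end{enumerate}
Part (b) also holds for the ungrouped chain on the same designs.
\end{theorem}
The proof is in Section \ref{sec:pf2}.

\begin{corollary}\label{cor}
Let $p\ge nd_0$ and $\xi\ge1/2$, and let the prior be admissible. If (\ref{eq:window}) holds, then GiVSA converges in polynomial time from every one-covariate model on every design satisfying (A1)--(A3). If $\ell<\max\{1/2,1-s\}$ or $\ell>1-2b$, then it needs $\exp(n^c)$ steps on some such design. Thus a prior that works for all these designs exists when $b<1/4$, and none exists when $b>1/4$.
\end{corollary}
Indeed, if $\ell<\max\{1/2,1-s\}$ and (II) fails, then $1-s\le\ell<1/2$, which implies (III). For $b<1/4$ one may take $s=1/2$ and $1/2<\ell<1-2b$. For $b>1/4$, every $\ell$ is below $1/2$ or above $1-2b$.

\begin{remark}
The two penalty conditions in the mixing theorem of \citet{ADM} amount to $\ell\ge\max\{s,1-s\}$. Without eigenvalue conditions this exponent is optimal for $s\le1/2$. For $s>1/2$ it can be lowered to $1/2$ and no further. Penalties of order $\log p$ have $\ell=0$ and fall under (II), however small $b$ is.
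\end{remark}

\begin{remark}
The examples satisfy conditions (B1), (B2), (C3) and (C4) of that theorem, with all the correlations in (B2) equal to zero. They violate its restricted eigenvalue condition (C1). Its remaining condition (C2) asks that $\lambda_{\max}(\bP_{\go}\bP_{\g}\bP_{\go})<1$ for all non-supermodels. As printed, this cannot hold when $d_0\ge2$, because $\g$ may consist of one true covariate. We use none of the results of that paper in our proofs.
\end{remark}

\begin{remark}
Local modes of selection posteriors are well known \citep{YWJ,CZ}, and case (I) is an example of this kind. Cases (II) and (III) need a different argument. When $\ell<1-2b$, the posterior increases along a path from $\g_1$ to $\go$, so one has to show that the chain goes elsewhere. The same distinction between a worst-case start and a natural start arises for planted cliques \citep{Jerrum,CMZ}.
\end{remark}

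\subsection{GiVSA with a Trimming Move}\label{sec:trim}

Define a second proposal which makes one of two moves, each with probability $1/2$.
\begin{itemize}
\item \emph{Trim.} Draw $d$ uniformly from $\{1,\ldots,|\g|\}$. Keep the $d$ covariates $j\in\g$ with the largest values of $R_{\g\setminus\{j\}}$, breaking ties by index.
\item \emph{Grow.} Draw $d$ uniformly from $\{1,\ldots,\ps\}$ and add $d$ uniformly chosen covariates. Stay if the result is too large.
\end{itemize}
The \emph{trimmed GiVSA} takes either a GiVSA step or a Metropolis--Hastings step with this proposal, each with probability $1/2$. A step needs $O(\ps)$ least squares fits. The ranking is borrowed from the trimming step of \citet{IL}. A different nonlocal move, back to a preliminary estimate, is used by \citet{PY}.

\begin{theorem}\label{thm:trim}
Assume (A1)--(A3) and (\ref{eq:tuning}), and let $\max\{1-s,1-\xi\}<\ell<1-2b$. Then the conclusion of Theorem \ref{thm:fast} holds for the trimmed GiVSA.
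\end{theorem}
The proof is in Section \ref{sec:pf1}. A suitable $\ell$ exists whenever $2b<\min\{s,\xi\}$. Hence for each $b\in(1/4,1/2)$ there is a posterior on which GiVSA needs $\exp(n^c)$ steps and the trimmed GiVSA needs polynomially many.

\section{Discussion}\label{sec:discuss}

Group probabilities affect the polynomial bound (\ref{eq:bound}), but not the worst-case boundary between fast and slow convergence. That boundary is set by three requirements on the penalty. It must be below $n/d_0^2$, so that some true covariate is always worth adding. It must be above $n/\ps$, so that the chain stays away from the size limit. Finally, the chain can collect about $n/L$ false covariates, and the noise that they fit together can be worth about $n/L$ in log likelihood. This must be less than $L$, which gives $L>\sqrt n$.

The results concern exponents, and we do not treat the boundary of (\ref{eq:window}) or the case $b=1/4$. The designs of Theorem \ref{thm:slow} are worst-case constructions that depend on the prior. They say nothing about typical data. The lower bound also does not cover samplers that recompute their proposal weights at every state, such as that of \citet{ZYVRR}, and it would be interesting to know their threshold. We make no claim that the exponent $1/2$ in Theorem \ref{thm:trim} is optimal among all algorithms. For evidence of a quadratic barrier in a related ill-conditioned regression problem, see \citet{KKMR}.

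\section{Appendix}\label{sec:app}

We use two consequences of (\ref{eq:MH}) throughout. Every neighbor of a model is proposed with probability at least $p^{-4}/3$. So a proposal with $\pi(\gp)\ge p^{5}\pi(\g)$ is always accepted, and we call such a move \emph{sure}. Also $P(\g,\gp)\le\pi(\gp)/\pi(\g)$, and a model has at most $p^2$ neighbors. So moves with $\pi(\gp)\le p^{-6}\pi(\g)$ have total probability at most $p^{-4}$ in one step, and we call them \emph{blocked}.

\subsection{Proof of Theorem \ref{thm:fast} and Theorem \ref{thm:trim}}\label{sec:pf1}

Two lemmas are needed. The first collects standard posterior estimates.

\begin{lemma}\label{lm:post}
Under (A1)--(A3) and (\ref{eq:tuning}), the following hold with probability tending to one, uniformly over $\g\in\mM$.
\begin{enumerate}[(a)]
\item $R_{\g}=(1+o(1))\,n(\sigma^2+\Delta_{\g})$ and $\bmu'(\bI-\bP_{\g})\vy=n\Delta_{\g}+o(n)\sqrt{\Delta_{\g}}$.
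\item $(R_{\go}/R_{\g})^{n/2}\le p^{3|\g\setminus\go|}$.
\item The supermodels other than $\go$ have total mass at most $e^{-L/2}\pi(\go)$. For $d\ge9d_0$, the models of size at least $d$ have total mass at most $e^{-Ld/2}$.
\item $\pi(\go)=1-o(1)$, and $\pi(\g)\ge e^{-n\log n}$ whenever $|\g|\le n/L$.
\end{enumerate}
\end{lemma}

The second lemma uses a transition function $\mG$ as in \citet{YWJ}, but replaces canonical paths by time reversal. Bounding an exit probability through the stationary chain is a familiar step \citep{Jerrum}. The lemma divides the usual factor $\log(1/\pi(\g))$ by the logarithm of the posterior ratio. \citet[Theorem 3]{CZ} obtain a similar gain for informed chains from a drift condition.

\begin{lemma}\label{lm:rev}
Let $P$ be reversible with respect to a positive distribution $\pi$ on a finite set, and let $\mS$ be a subset containing $\go$. Let $\mG$ be a map from $\mS\setminus\{\go\}$ to the state space with
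\[
P(\g,\mG(\g))\ge\psi\quad\text{and}\quad \pi(\mG^{-1}(\gp))\le\varrho\,\pi(\gp)\qquad\text{for all }\g\in\mS\setminus\{\go\}\text{ and all }\gp .
\]
For positive integers $N$ and $T\ge2N/\psi$, the chain started at $\g$ fails to visit $\go$ by time $T$ with probability at most
\[
e^{-N/4}+\frac{T\pi(\mS^c)+(T\varrho)^N}{\pi(\g)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Work on the event of Lemma \ref{lm:post}. The conditions on $\ell$ give $9d_0\le N<\min\{\ps,n^\xi\}$. Let $\mS=\{\g\in\mM:|\g|<N\}$.

\emph{Non-supermodels.} We use the basic inequality of greedy approximation; see \citet{BCDD}. Let $\g\in\mS$ be a non-supermodel. By (A3) and Lemma \ref{lm:post}(a),
\[
\sum_{j\in\go\setminus\g}\beta_j\,\vx_{(j)}'(\bI-\bP_{\g})\vy=\bmu'(\bI-\bP_{\g})\vy\ge n\Delta_{\g}/2 .
\]
So some $j\in\go\setminus\g$ has $|\vx_{(j)}'(\bI-\bP_{\g})\vy|\ge n\Delta_{\g}/(2Md_0)$. Put $\mG(\g)=\g\cup\{j\}$. As $\|(\bI-\bP_{\g})\vx_{(j)}\|^2\le n$, we have $R_{\g}-R_{\mG(\g)}\ge n\Delta_{\g}^2/(2Md_0)^2$. Therefore
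\[
\frac n2\log\frac{R_{\g}}{R_{\mG(\g)}}\ge\frac n2\cdot\frac{R_{\g}-R_{\mG(\g)}}{R_{\g}}\gtrsim\frac{n\Delta_{\g}^2}{d_0^2(\sigma^2+\Delta_{\g})}\gtrsim\frac n{d_0^2}.
\]
The log prior factor in (\ref{eq:post}) falls by at most $L+\log p$. Since $L=o(n/d_0^2)$, we get $\pi(\mG(\g))\ge e^{L}\pi(\g)$.

\emph{Supermodels.} For a supermodel $\g\in\mS\setminus\{\go\}$, let $\mG$ delete any one covariate of $\g\setminus\go$. Then $R_{\mG(\g)}\le R_{\go}$, and Lemma \ref{lm:post}(b) gives $\pi(\mG(\g))\ge e^{L}p^{-3N}\pi(\g)\ge e^{L/2}\pi(\g)$. The last inequality is the only place where $\ell>1/2$ is needed.

\emph{Conclusion.} All these moves are sure, and a model has at most $p$ preimages under $\mG$. So Lemma \ref{lm:rev} applies with $\psi=\frac13\min\{1/N,\qa/\pg\}$ and $\varrho=e^{-L/3}$. The time $T=\lceil2N/\psi\rceil$ is polynomial in $n$ and $\ell>0$, so $T\varrho\le e^{-L/4}$. By Lemma \ref{lm:post}(c) and (d), the chain fails to visit $\go$ by time $T$ with probability at most
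\[
e^{-N/4}+e^{n\log n}\big(Te^{-LN/2}+e^{-LN/4}\big)=o(1).
\]
Stationarity gives $P^{u}(\go,\gp)\le\pi(\gp)/\pi(\go)$ for all $u$. So at any given time after $T$ the chain is at $\go$ with probability $1-o(1)$. As $\pi(\go)=1-o(1)$, this proves $\tau_\upsilon(\g)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trim}]
Keep the definition of $\mG$ on non-supermodels, and put $\mG(\g)=\go$ on supermodels. For a supermodel $\g\in\mS$, we have $\Delta_{\g\setminus\{j\}}\ge\delta$ if $j\in\go$, and $\Delta_{\g\setminus\{j\}}=0$ otherwise. By Lemma \ref{lm:post}(a), trimming with $d=d_0$ returns $\go$.

Let $i=|\g\setminus\go|\ge1$. The reverse proposal has probability at least $p^{-i}/(2\ps)$, while $\pi(\go)\ge p^{7i}\pi(\g)$ by Lemma \ref{lm:post}(b). So the trim is accepted, and $P(\g,\go)\ge1/(4N)$. By Lemma \ref{lm:post}(c), the preimage of any $\gp$ has mass at most $(e^{-L/2}+pe^{-L})\pi(\gp)$. The preceding conclusion now applies with $\psi$ halved.
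\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}\label{sec:pf2}

Designs I, II and III will treat the three cases. Each has a proxy column $\vw$ that explains most of $\bmu$. In Design I the proxy alone stops the chain. In the other two the chain first collects many columns that correct the proxy. It then adds a \emph{key}, which is almost a linear combination of all these columns and is useful only while all of them are present. Different kinds of columns occur with different frequencies inside each group, and this fixes their order of arrival for every $q$.

\subsubsection{The designs}

The posterior does not change when $\vy$ is rescaled, so take $\sigma=1$. Let $\lambda=\lceil\log n\rceil$, and choose $m$ and $t^\star$ as follows.
\begin{itemize}
\item Design I: $m=0$ and $t^\star=1/2$.
\item Design II: $m=\ps-2$ and $s<t^\star<1$.
\item Design III: $m=\lceil n^\nu\rceil$, where $\max\{b,\ell\}<\nu<\min\{s,1/2\}$, and $2\nu<t^\star<1$.
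\end{itemize}
Put $H=\lceil n^{t^\star}\rceil$. In Designs II and III the ratios $d_0/m$, $mL/n$ and $m/H$ are $O(n^{-c})$. In Design III so are $1/L$, $L/m$ and $m^2/H$.

Fix an orthonormal system in $\mathbb R^n$ consisting of $\vx_1,\ldots,\vx_{d_0}$, $\vz$, $\vh$ and $\vu_j,\ve_j,\vf_j$ for $j\le m$. The true covariates are the vectors $\sqrt n\,\vx_i$, each with coefficient one. The proxy is
\[
\vw=\sum_i\vx_i+\vz-\vv,\qquad
\vv=\begin{cases}\mathbf 0&\text{in Design I},\\ 2\vh+m^{-1/2}\sum_j\vu_j&\text{in Design II},\\ 2\vh+m^{-1/2}\sum_j(\vu_j+2\ve_j)&\text{in Design III}.\end{cases}
\]
Let $\omega=n^{-C_0}$ for a large constant $C_0$. In Designs II and III put $\alpha=1/(2\sqrt m)$ and
\[
\vk_1=\vw+\sum_j\vu_j-\alpha\vh .
\]
In Design III define an angle $\theta=o(1)$ by $\sin\theta=\lambda^2\sqrt{m/n}$, and put
\[
\va_j^{\pm}=\cos\theta\,\ve_j\pm\sin\theta\,\vf_j,\qquad
\vb_j^{\pm}=\va_j^{\pm}+\omega\vu_j,\qquad
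\vk_2=\vk_1+\frac\alpha2\vh-\frac{\alpha}{\sqrt m\sin\theta}\sum_j\ve_j .
\]

Next choose unit vectors $\bze_1,\ldots,\bze_p$, orthogonal to the system, with $\|\sum_ic_i\bze_i\|^2\ge\frac14\sum_ic_i^2$ whenever at most $\ps$ of the $c_i$ are nonzero. The orthogonal complement has dimension $n'\ge n/2$. By \citet[Theorem 5.2]{BDDW}, $p$ normalized random sign vectors in $\mathbb R^{n'}$ have this property, with probability tending to one, for all supports of size at most $cn'/\log p$. So such vectors exist.

Every column other than the true covariates and $\vw$ has a \emph{type}, which is a vector. If column $i$ has type $\mathbf t$, it equals $\mathbf t+\omega^2\bze_i$. Columns of type $\mathbf 0$ are \emph{blank}. Finally all columns are rescaled to norm $\sqrt n$, which changes no column space.

Split the $p$ indices into $K\ge d_0$ groups with sizes in $[H,2H]$. For $i\le d_0$, group $i$ contains the $i$-th true covariate. Group $1$ also contains $\vw$. The table gives the number of columns of each type, for each $j$ and each sign. All other columns are blank.
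\begin{center}
\begin{tabular}{|l|l|l|}\hline
Design & In every group & In every active group, in addition\\\hline
II & $\lambda^5$ of type $\vu_j$ & $\lambda^2$ of type $\vk_1$\\
III & $\lfloor H/(4m)\rfloor$ of type $\va_j^\pm$, \ $\lambda^5$ of type $\vb_j^\pm$ & $\lambda^2$ of type $\vk_1$, \ $\lambda$ of type $\vk_2$\\\hline
\end{tabular}
\end{center}

\begin{proof}[Proof of part (a)]
We have $\|\bmu\|^2=nd_0$. The vector $\vx_i-\vz$ is orthogonal to every column except the $i$-th true covariate, and its inner product with $\bmu$ is $\sqrt n$. Hence $\Delta_{\g}\ge1/2$ for every non-supermodel.

Consider a combination of at most $\ps$ columns. Projecting it onto the complement of the orthonormal system bounds the coefficients of the typed columns by $n^{C}$ times its norm. The coordinates along $\vz$ and the $\vx_i$ then bound the other coefficients in the same way. This gives the eigenvalue bound, and with it (A1). The remaining claims are immediate.
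\end{proof}

\subsubsection{The posterior near the trajectory}

Let $Z_j=\vf_j'\bep$. We work on the event where Lemma \ref{lm:post} holds and $|\vd'\bep|^2\le5\log p$ for every $\vd$ that is a member of the system, a vector $\bze_i$, or a normalized difference $\bze_i-\bze_{i'}$. In Design III we also require
\begin{equation}\label{eq:lln}
\sum_j|Z_j|\le m,\qquad \sum_{|Z_j|\ge1/2}|Z_j|-\sum_{|Z_j|<1/2}|Z_j|\ge0.6\,m .
\end{equation}
The two left sides have expectations $2\phi(0)m<0.8m$ and $\{4\phi(1/2)-2\phi(0)\}m>0.61m$, where $\phi$ is the standard normal density. By a union bound and the law of large numbers, the event has probability tending to one. It does not involve $q$. From now on, probabilities refer to the chain.

Every model containing $\vw$ has $\Delta_{\g}\le1+\|\vv\|^2\le10$. Every other single column has $\Delta_{\g}\ge d_0/2$. For a key this is because its norm is at least $\sqrt m-1$ and $d_0=o(m)$. So $\g_1=\{\vw\}$. By Lemma \ref{lm:post}(a), neighboring models that contain $\vw$ satisfy
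\begin{equation}\label{eq:ratio}
\log\frac{\pi(\gp)}{\pi(\g)}=c_1(R_{\g}-R_{\gp})-(|\gp|-|\g|)(L+c_2\log p)
\end{equation}
for some $c_1\in[1/25,3/5]$ and $c_2\in[0,1]$. If only $\g$ contains $\vw$ and $R_{\gp}\ge R_{\g}+\Gamma$ with $0\le\Gamma\le n$, the log likelihood still falls by at least $\Gamma/25$.

We now name the models that the chain will visit.
\begin{enumerate}[i.]
\item In Design II, \emph{cell} $j$ of a model consists of its columns of type $\vu_j$. It is \emph{complete} if it has exactly one column.
\item In Design III, cell $j$ consists of the columns of the model of types $\va_j^\pm,\vb_j^\pm$. It is \emph{half-full} if it has exactly one column. It is \emph{complete} if it has exactly two, of types $\va_j^{\varsigma}$ and $\vb_j^{\varsigma}$ for the same sign $\varsigma$. In both cases the cell has a sign $\varsigma_j$.
\item A model is \emph{regular} if it consists of $\vw$ and of cells that are empty, half-full or complete. It is \emph{full} if in addition all $m$ cells are complete.
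\item A model is \emph{locked} if it consists of a full model and one column of type $\vk_1$, which together form its \emph{core}, and of any set of true covariates and at most one column of type $\vk_2$.
\item A column is \emph{idle} for a model if it is blank, if its type is already present, or if it belongs to a nonempty cell and has the opposite sign.
\end{enumerate}
Given the signs, write $\va_j=\va_j^{\varsigma_j}$, and put
\[
\ab_j=\varsigma_j\cos\theta\,\vf_j-\sin\theta\,\ve_j,\qquad \ab=m^{-1/2}\sum_j\ab_j,\qquad A=\ab'\bep .
\]
Then $\va_j,\ab_j$ are orthonormal and $\ve_j=\cos\theta\,\va_j-\sin\theta\,\ab_j$. Consequently, in Design III,
\begin{equation}\label{eq:mod}
\vk_2-\vk_1\equiv\alpha(\ab+\vh/2)\ \ \text{modulo the }\va_j,\qquad
\vv\equiv2\vh-2\sin\theta\,\ab\ \ \text{modulo the }\va_j\text{ and }\vu_j .
\end{equation}
Since $\sin\theta\sqrt{m\lambda}\to0$, we also have
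\begin{equation}\label{eq:A}
A=m^{-1/2}\cos\theta\sum_j\varsigma_jZ_j+o(1)=O(\sqrt m).
\end{equation}

The \emph{gain} of a column $i\notin\g$ is $R_{\g}-R_{\g\cup\{i\}}$. The next lemma lists the gains that we need. A swap is evaluated by comparing the gains of its two columns over the model common to both ends.

\begin{lemma}\label{lm:gain}
For $C_0$ large, the following hold uniformly.
\begin{enumerate}[(a)]
\item Over a regular model, a column that completes a cell gains $(1+o(1))n/m$. In Design III, a column entering an empty cell $j$ gains $(4+o(1))n/m$. If $|Z_j|\ge1/2$, the gain for sign $+$ minus the gain for sign $-$ is $(8+o(1))\lambda^2Z_j$.
\item Type $\vk_1$ gains $(4+o(1))n$ over a full model. It gains $O(\lambda)$ over a full model from which one cell column has been deleted.
\item Over a locked model missing $r\ge1$ true covariates, each of these has gain of order exactly $n/r^2$. If type $\vk_2$ is absent, it has gain of order exactly $\lambda^4m$. In Design I, a true covariate gains $O(n/d_0^2)$ over $\{\vw\}$.
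\item Over a regular or locked model, an idle column gains at most $5\log p+o(1)$ in Designs I and II, and $O(\lambda^4)$ in Design III.
\end{enumerate}
\end{lemma}

The last lemma shows that a lock is hard to break. It is held by the signal while a true covariate is missing, and by the noise afterwards.

\begin{lemma}\label{lm:lock}
Let $\g$ be locked. Obtain $\gp$ by deleting a core column or a column of type $\vk_2$, and possibly adding one other column, not of the deleted type.
\begin{enumerate}[(a)]
\item If a core column is deleted and $\gp$ is not a supermodel, then $R_{\gp}\ge R_{\g}+n/15$.
\item If $\g$ is a supermodel containing type $\vk_2$, and $A\ge\sqrt m/2$, then $R_{\gp}\ge R_{\g}+m/85$.
\end{enumerate}
\end{lemma}

\subsubsection{The trajectory}

\begin{proof}[Proof of part (b) for Design I]
Here $n/d_0^2=o(L)$ and $\log p=o(L)$. By Lemma \ref{lm:gain}(c), (d) and (\ref{eq:ratio}), every addition to $\{\vw\}$ has posterior ratio at most $e^{-L/2}$. A swap raises $\Delta_{\g}$ to at least $d_0/2$, and has ratio at most $e^{-n}$. So the chain stays at $\{\vw\}$ for $e^{L/4}$ steps with probability $1-o(1)$.
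\end{proof}

\begin{proof}[Proof of part (b) for Designs II and III]
Regular and locked models have at most $H/2$ columns. So in an addition or a swap, a given column of group $k$ outside the model is drawn with probability between
\begin{equation}\label{eq:prop}
q_k/(2H)\quad\text{and}\quad 2q_k/H .
\end{equation}
This probability is no larger in a swap than in an addition. Both facts also hold for the ungrouped chain with $q_k=1/K$, so the argument covers that chain too. Let $\bar q\ge p^{-2}$ be the total probability of the active groups.

\medskip
\noindent\textbf{Stage 1: the chain becomes full.} Let $t_1=\lceil H/\lambda^3\rceil$. Modify the chain so that it rejects all blocked moves and all proposals of a key or a true covariate. By (\ref{eq:prop}), the two chains can be coupled to agree for $2t_1$ steps, except with probability
\[
2t_1\{p^{-4}+2(\lambda^2+\lambda+1)/H\}=O(1/\lambda).
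\]

Consider the modified chain at a regular model. Removing $\vw$, alone or in a swap, makes $\Delta_{\g}=d_0$ and is blocked. Lemma \ref{lm:gain}(a), (d) and (\ref{eq:ratio}) classify the other moves, since $10\log p\le L=o(n/m)$. Removals are blocked. The addition of an idle column is blocked, and all other additions are sure. A swap is blocked if the incoming column is idle for the common model. In Design III it is also blocked if it empties one cell and completes another. Hence the chain stays regular. In Design II the number of complete cells never decreases, and in Design III the number of nonempty cells never decreases.

In Design III we first follow the chain for $2t_0$ steps, where $t_0=m^2\lambda^2=o(t_1)$. When $i$ cells are empty, an addition enters one of them with probability at least $ci/m$. The expected number of empty cells at time $t_0$ is thus at most $me^{-ct_0/m}=o(1)$.

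Once no cell is empty, the number of complete cells never decreases. A sign can then change only through a swap within a half-full cell. Suppose $|Z_j|\ge1/2$. By Lemma \ref{lm:gain}(a), a swap that gives cell $j$ the sign of $Z_j$ is sure, and the reverse swap is blocked. While the cell is half-full with the wrong sign, the correcting swap is proposed with probability at least $c/m^2$ in each step. So the probability that some such cell stays half-full with the wrong sign from time $t_0$ to time $2t_0$ is at most $me^{-c\lambda^2}=o(1)$.

A cell cannot be complete until a column of type $\vb_j^\pm$ has been proposed for it. The expected number of such proposals by time $2t_0$ is $O(t_0m\lambda^5/H)=o(m/\lambda)$. Thus, with probability $1-o(1)$, all but $m/\lambda$ of the cells with $|Z_j|\ge1/2$ have the sign of $Z_j$ from time $2t_0$ onwards. As $\max_j|Z_j|=O(\sqrt\lambda)$, relations (\ref{eq:lln}) and (\ref{eq:A}) then give
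\begin{equation}\label{eq:aligned}
A\ge\sqrt m/2 .
\end{equation}

Now consider either design, from time $0$ in Design II and from time $2t_0$ in Design III. Each incomplete cell can be completed by at least $\lambda^5$ columns of every group. After $t_1$ further steps, the expected number of incomplete cells is at most $m\exp\{-t_1\lambda^5/(6H)\}=o(1)$. So the original chain reaches a full model with probability $1-o(1)$, and in Design III this model satisfies (\ref{eq:aligned}).

\medskip
\noindent\textbf{Stage 2: the chain becomes locked.} At a full model, each step adds a column of type $\vk_1$ with probability at least $\bar q\lambda^2/(6H)$, by Lemma \ref{lm:gain}(b). By the same lemma, swapping a cell column for type $\vk_1$ is blocked. Replacing a column by another of its type keeps the model full and keeps its signs.

Every other way of leaving requires a blocked move, a proposal of type $\vk_2$ or of a true covariate, or a proposal to swap $\vw$ for type $\vk_1$. In one step these have total probability at most
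\[
p^{-4}+2\bar q(\lambda+1+\lambda^2/m)/H=O(\bar q\lambda/H).
\]
Hence, with probability $1-O(1/\lambda)$, the chain leaves the full models by becoming locked.

\medskip
\noindent\textbf{Stage 3: the chain stays locked.} Call a move \emph{negligible} if its posterior ratio is at most $\exp(-n^{2c})$, where $c>0$ is small and fixed. The probability of any negligible move within $\exp(n^c)$ steps is $o(1)$. We may therefore suppose that all of them are rejected.

In Design II the locked model has $m+2=\ps$ columns, all in its core. Additions are not allowed. By Lemma \ref{lm:lock}(a), every move is negligible except the replacement of a column by another of its type. So the chain never reaches $\go$.

In Design III the size limit is never reached. Suppose that the locked model misses $r\ge1$ true covariates. By Lemma \ref{lm:gain}(c), (d) and $\ell>0$, it is negligible to add an idle column, or to swap one for a true covariate or for type $\vk_2$. By Lemma \ref{lm:lock}(a), it is negligible to delete a core column, unless it is replaced by one of its type or the result is a supermodel. Thus the chain stays locked, with the same signs, until it first enters a supermodel.

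Before that can happen, the chain must reach $r=1$. At $r=1$, deleting a true covariate raises $R_{\g}$ by an amount of order $n$. This is negligible unless the missing true covariate replaces it. Deleting type $\vk_2$ raises $R_{\g}$ by an amount of order $\lambda^4m$, which is much larger than $L$. This is negligible unless the same type or the missing true covariate replaces it. So until a supermodel is entered, $r$ stays equal to one, and type $\vk_2$ stays once it has arrived.

While type $\vk_2$ is absent, each step adds it with probability at least $\bar q\lambda/(6H)$. Each step proposes the missing covariate with probability at most $2\bar q/H$. So type $\vk_2$ arrives first with probability $1-O(1/\lambda)$. After that, the addition of the missing covariate is sure. At every step it is at least as likely as all the swaps that bring in this covariate taken together. Hence, outside an event of probability $1/2+o(1)$, the first supermodel entered, if there is one, is locked and contains type $\vk_2$.

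At such a model every outside column is idle, so all additions are negligible. Deleting a true covariate is negligible by Lemma \ref{lm:gain}(c), (d). Deleting any other column is negligible by Lemma \ref{lm:lock}(b), (\ref{eq:aligned}) and $L=o(m)$, unless a column of the same type replaces it. So the chain stays among these models and never reaches $\go$.

In all three designs $\pi(\go)=1-o(1)$ by Lemma \ref{lm:post}(d). The total variation distance therefore stays above $1/2-o(1)$ for $\exp(n^c)$ steps.
\end{proof}

\section{Supplement}\label{sec:supp}

\subsection{Supplement to the results in Section \ref{sec:fast}}

\subsubsection{Proof of Lemma \ref{lm:post}}
\begin{proof}
By \citet[Lemma 1]{LM}, $\Pr(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$. Take $x=2d\log p$ and sum over the at most $p^d$ sets $\g\setminus\go$ of each size $d\ge1$. With probability $1-O(1/p)$,
\begin{equation}\label{eq:noise}
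\|(\bP_{\g\cup\go}-\bP_{\go})\bep\|^2\le5\sigma^2|\g\setminus\go|\log p\qquad\text{for all }\g .
\end{equation}
With probability tending to one, also $\|\bep\|^2=(1+o(1))n\sigma^2$ and $\|\bP_{\go}\bep\|^2\le d_0\log n$. Then $\|\bP_{\g\cup\go}\bep\|^2=o(n)$ uniformly on $\mM$. By (A2), $g_n^{-1}\|\vy\|^2=o(n)$.

(a) The vector $(\bI-\bP_{\g})\bmu$ lies in the column space of $\g\cup\go$. So its inner product with $\bep$ is $o(n)\sqrt{\Delta_{\g}}$. Both claims follow on expanding $\vy=\bmu+\bep$.

(b) We have $R_{\g}\ge R_{\g\cup\go}\ge(1-o(1))n\sigma^2$, and $R_{\go}-R_{\g\cup\go}$ is the left side of (\ref{eq:noise}). Now use $\log(1+x)\le x$.

(c) By (b) and $L\ge10\log p$, the supermodels with $d$ extra covariates have mass at most $p^{4d}e^{-Ld}\pi(\go)\le e^{-0.6Ld}\pi(\go)$. The models of size $d\ge9d_0$ have mass at most
\[
e^{-L(d-d_0)}p^{d_0+3d}\le e^{-0.7Ld+1.1Ld_0}\le e^{-0.57Ld}.
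\]
Sum each bound over $d$.

(d) By (a) and (A3), a non-supermodel of size less than $9d_0$ has $(R_{\go}/R_{\g})^{n/2}\le e^{-cn}$. These models have total mass at most $9d_0e^{Ld_0}p^{d_0}e^{-cn}=o(1)$. Together with (c), this gives $\pi(\go)=1-o(1)$. Finally, (a) and (A2) give $\pi(\g)\ge\pi(\go)\,e^{-L|\g|}p^{-|\g|}(Cd_0)^{-n/2}$. This is at least $e^{-n\log n}$ when $|\g|\le n/L$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:rev}}
\begin{proof}
Call a step \emph{guided} if it goes from a state of $\mS\setminus\{\go\}$ to its image under $\mG$. Realize the chain from independent uniform variables $U_1,U_2,\ldots$, so that step $i$ is guided whenever it starts in $\mS\setminus\{\go\}$ and $U_i\le\psi$. By Chernoff's bound, at least $N$ of $U_1,\ldots,U_T$ are at most $\psi$, except with probability $e^{-T\psi/8}\le e^{-N/4}$. Outside this event, a chain that has not visited $\go$ has either been in $\mS^c$ before time $T$ or made $N$ guided steps.

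We bound these two events for the stationary chain. Dividing by $\pi(\g)$ then bounds them for the chain started at $\g$. The first has probability at most $T\pi(\mS^c)$. By reversibility, the second has the same probability as making at least $N$ steps from a state $\gp$ into $\mG^{-1}(\gp)$. Given the past, such a step has probability
\[
\sum_{\g''\in\mG^{-1}(\gp)}P(\gp,\g'')\le\frac{\pi(\mG^{-1}(\gp))}{\pi(\gp)}\le\varrho .
\]
So the second event has probability at most $\binom TN\varrho^N\le(T\varrho)^N$.
\end{proof}

\subsection{Supplement to the results in Section \ref{sec:slow}}

\subsubsection{Reduction to ideal column spaces}

Every model in Lemmas \ref{lm:gain} and \ref{lm:lock} is regular, locked, or a neighbor of such a model. Its \emph{ideal space} is spanned by the following generators.
\begin{itemize}
\item The true covariates give the vectors $\vx_i$, and $\vw$ gives itself.
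\item The first column of each nonzero type gives that type, with one exception. Type $\vb_j^\varsigma$ gives $\vu_j$ if type $\va_j^\varsigma$ is present, and gives $\va_j^\varsigma$ otherwise.
\item A blank column $i$ gives $\bze_i$. A second column $i'$ of the same type as column $i$ gives the normalized difference $\bze_i-\bze_{i'}$.
\end{itemize}
By taking differences of columns and rescaling, we see that the actual column space has a basis whose members are within $3\omega$ of these generators.

The generators consist of an orthonormal family followed by at most four vectors of norm at most $n$. These are a vector $\va_j^{-\varsigma_j}$, then $\vw$, $\vk_1$ and $\vk_2$. Each is at distance at least $1/n$ from the span of its predecessors. For $\va_j^{-\varsigma_j}$ the distance is $\sin2\theta$. For the others, take the inner product with a vector orthogonal to all predecessors. Use $\vz$ for $\vw$, and $2\vz+\vh$ for the first key present. For the second key use $\ab_i-2m^{-1/2}\sin\theta\,\vz$, where cell $i$ has only one sign; the inner product is $1/(2m)$.

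The matrix of generators thus has least singular value at least $n^{-C}$ for an absolute constant $C$. For $C_0$ large, the projections onto the actual and ideal spaces differ by at most $n^{-3}$ in norm. As $\|\vy\|^2\le n^2$, this changes $R_{\g}$ and $\Delta_{\g}$ by $o(1)$. We compute with ideal spaces from now on.

Consider a space $V+\spn(\vw)$, where $V$ is spanned by all but $r$ of the $\vx_i$ and by vectors orthogonal to $\vz,\vx_1,\ldots,\vx_{d_0}$. Put $\bQ=\bI-\bP_V$ and $\rho=1+\|\bQ\vv\|^2\in[1,10]$, so that $\|\bQ\vw\|^2=r+\rho$. Let $n\Delta$ be the squared distance from $\bmu$ to this space. Then
\begin{equation}\label{eq:Delta}
\Delta=\min_x\{r(1-x)^2+\rho x^2\},\qquad\text{so that}\qquad \Delta^{-1}=r^{-1}+\rho^{-1}\quad(r\ge1).
\end{equation}
Enlarging $V$ by a unit vector $\vd$ orthogonal to $V$ and $\vz$ has gain
\begin{equation}\label{eq:gain}
\frac{(\vd'\vy-\hat c\,\vd'\vw)^2}{1-(\vd'\vw)^2/(r+\rho)},\qquad \hat c=\frac{\vw'\bQ\vy}{r+\rho}.
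\end{equation}

\subsubsection{Proof of Lemma \ref{lm:gain}}
\begin{proof}
For a regular or locked model, $V$ lies in the span of the orthonormal system. Hence $|\vw'\bQ\bep|=O(d_0\sqrt\lambda+\sqrt{m\lambda})=o(\sqrt n)$, and
\[
\hat c=\sqrt n\,\frac{r+o(1)}{r+\rho}.
\]
So $|\hat c|\lesssim\sqrt n$ always, $\hat c\asymp\sqrt n$ when $r\ge1$, and $\hat c=(1+o(1))\sqrt n$ for regular models. The denominator in (\ref{eq:gain}) is at least $1/2$ when $\vd=\vx_i$, and is $1-o(1)$ in all other cases below.

(a) Completing cell $j$ has $\vd=\vu_j$, with $\vd'\vw=-m^{-1/2}$ and $\vd'\vy=O(\sqrt\lambda)$. Entering an empty cell has $\vd=\va_j^\pm$, and
\[
\vd'\vy-\hat c\,\vd'\vw=\cos\theta\,(\ve_j'\bep+2\hat c\,m^{-1/2})\pm Z_j\sin\theta .
\]
The first term is $(2+o(1))\sqrt{n/m}$. This term and the denominator are the same for both signs. The difference of the two gains is therefore $(8+o(1))\sqrt{n/m}\,Z_j\sin\theta$, as claimed.

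(b) Over a full model $\vd=\vh$, and $\vd'\vw=-2$. If a column of cell $j$ has been deleted, $\vd$ is proportional to $\vu_j-\alpha\vh$. This is orthogonal to $\vw$ because $2\alpha=m^{-1/2}$. In both cases $\vd'\vy=O(\sqrt\lambda)$.

(c) For $\vd=\vx_i$ we have
\[
\vd'\vy-\hat c\,\vd'\vw=\sqrt n-\hat c+O(\sqrt\lambda)=\sqrt n\,\frac{\rho+o(1)}{r+\rho},
\]
which also covers Design I. For type $\vk_2$, relation (\ref{eq:mod}) gives $\vd=\ab$. Here $\hat c\,\vd'\vw=2\hat c\sin\theta\asymp\lambda^2\sqrt m$, while $\vd'\vy=A=O(\sqrt m)$.

(d) For a blank column or a repeated type, $\vd'\vw=0$ and $(\vd'\vy)^2\le5\log p$. Consider a column of the opposite sign in cell $j$. If type $\vk_2$ is absent, then $\vd=\ab_j$ and $\hat c\,\vd'\vw=2\hat c\,m^{-1/2}\sin\theta=O(\lambda^2)$. If it is present, then $\vd$ is proportional to $\ab_j-m^{-1/2}\ab$, and $\vd'\vw=0$. In both cases $\vd'\vy=O(\sqrt\lambda)$.
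\end{proof}

\subsubsection{Proof of Lemma \ref{lm:lock}}
\begin{proof}
We write the proof for Design III. For Design II, omit the vectors $\va_j$, $\ab\pm\vh/2$ and $\vk_2$.

Let $B$ be spanned by the true covariates in $\gp$ and by all the $\vu_j$ and $\va_j$. If an idle column was added, let $\vd$ be the direction that it contributes. This is some $\ab_j$, some $\bze_i$, or a normalized difference of two $\bze_i$. Otherwise omit $\vd$. Put
\[
V_\pm=B+\spn(\vw,\ \ab\pm\vh/2,\ \vd).
\]
We claim that, if a core column was deleted, the ideal space of $\gp$ lies in a space $V'$ with
\begin{equation}\label{eq:close}
\|\bP_{V'}-\bP_{V_\pm}\|=O(\alpha)\qquad\text{for one of the two signs.}
\end{equation}
If type $\vk_1$ was deleted, take $V'=V_-$. This works because $\vk_2\equiv\vw+\alpha(\ab-\vh/2)$ modulo $B$.

Otherwise one generator $\vu$ is lost. It is $\vw$ if $\vw$ was deleted, and $\vu_j$ if a column of cell $j$ was deleted. Let $W$ be the span of the other listed generators of $V_+$. Then $\vk_1\equiv\vu-\alpha\vh$ modulo $W$, and $\vk_2-\vk_1\in W$. So we may take $V'=W+\spn(\vu-\alpha\vh)$, while $V_+=W+\spn(\vu)$. The vector $\vz$, or $\vu_j+m^{-1/2}\vz$ respectively, is orthogonal to $W$. It shows that $\vu$ is at distance at least $1/2$ from $W$. This proves (\ref{eq:close}).

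(a) Let $\g$ and $\gp$ miss $r$ and $r'$ true covariates. Then $r\ge r'\ge\max\{1,r-1\}$, so $1/r'\le1/r+1/2$. The locked model has $\rho=1+o(1)$. Next, $\vd$ is orthogonal to $\vh$ and $\vd'\ab=o(1)$. So by (\ref{eq:mod}) the space $V_\pm$ has
\[
\rho=1+4-\frac{\{2\vh'(\ab\pm\vh/2)\}^2}{5/4}+o(1)=\frac{21}5+o(1).
\]
In Design II it has $\rho=5$. Passing from $V_\pm$ to $V'$ changes $\sqrt\Delta$ by $O(\alpha\sqrt{d_0})=o(1)$. Therefore (\ref{eq:Delta}) gives
\[
\Delta_{\gp}-\Delta_{\g}\ge\frac1{1/r+3/4}-\frac1{1/r+1}-o(1)\ge\frac1{14}-o(1).
\]
Lemma \ref{lm:post}(a) completes the proof of this part.

(b) Both models are supermodels, so $R_{\gp}-R_{\g}=\|\bP_{\g}\bep\|^2-\|\bP_{\gp}\bep\|^2$. The ideal space of $\g$ contains $B$ and the unit vector $\ab$, which is orthogonal to $B$. Hence
\[
\|\bP_{\g}\bep\|^2\ge\|\bP_B\bep\|^2+A^2-o(1).
\]
Suppose that a core column was deleted. The orthogonal complement of $B$ in $V_\pm$ is spanned by $\vz-2\vh+2\sin\theta\,\ab$, by $\ab\pm\vh/2$ and by $\vd$. The inner products of these vectors with $\bep$ are $o(\sqrt m)$, $A+o(\sqrt m)$ and $o(\sqrt m)$. Their Gram matrix tends to
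\[
\begin{pmatrix}5&\mp1&0\\ \mp1&5/4&0\\0&0&1\end{pmatrix},
\]
whose inverse has middle entry $20/21$. Thus
\[
\|\bP_{V_\pm}\bep\|^2=\|\bP_B\bep\|^2+\tfrac{20}{21}A^2+o(m).
\]
Both $V'$ and $V_\pm$ lie in the span of $\vd$ and the orthonormal system. The projection of $\bep$ onto that span has squared norm $O(m\lambda)$. By (\ref{eq:close}), passing to $V'$ changes the last display by $O(\alpha m\lambda)=o(m)$. So $R_{\gp}-R_{\g}\ge A^2/21-o(m)\ge m/85$.

If instead type $\vk_2$ was deleted, the ideal space of $\gp$ is $B+\spn(\vw,\vh,\vd)$. The orthogonal complement of $B$ in it is spanned by $\vz+2\sin\theta\,\ab$, $\vh$ and $\vd$. These vectors are asymptotically orthonormal, and their inner products with $\bep$ are $o(\sqrt m)$. So $R_{\gp}-R_{\g}\ge A^2-o(m)\ge m/85$.
\end{proof}

\end{document}
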